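# How Much Easier Can One Additional Objective Make a Problem?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockhoff et al. showed that one additional objective reduces the expected optimization time of the function $\mathrm{PLATEAU}_1$ from $\Theta(n^3)$ to $O(n^2\log n)$. We ask how far such speed-ups can go if the additional objective may be chosen freely, with knowledge of an optimum. For $\mathrm{PLATEAU}_1$ we construct an objective with which the unmodified Global SEMO needs $O(n\log n\log\log n)$ steps in expectation. Every choice of additional objectives requires $\Omega(n\log n)$ steps. We also prove that, for some constant $\varepsilon>0$, every function that depends on at most $\varepsilon n$ of its $n$ bits has one additional objective that yields expected time $O(n\log^2 n)$.

**Keywords:** Helper objectives, population size, runtime analysis

## 1. MOTIVATION

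An evolutionary algorithm can profit from being given more objectives than its user cares about. This has been observed in experiments [11, 12, 14], and it has been proved for reformulations that replace the original objective by several new ones [7, 13]. Brockhoff et al. [2, 3] studied the stricter setting in which the original objective stays. For the function $\mathrm{PLATEAU}_1$, which takes $\Theta(n^3)$ steps on its own, adding the number of zeros makes Global SEMO exponentially slow. Adding the number of ones gives $O(n^2\log n)$.

The second argument works for every function, if one adds the negative Hamming distance to an optimum. For $\mathrm{PLATEAU}_1$ one can also just break the ties on the plateau. This produces a short path of increasing fitness, cf. [10], and gives $O(n^2)$. We know of no subquadratic bound for either case.

There is an apparent reason to expect none. If the new objective leads across $\Omega(n)$ deceptive fitness levels, each level leaves an incomparable solution in the population, and these solutions use up most of the mutations. The same effect underlies the recent $\Omega(n^2\log n)$ lower bounds for Global SEMO on standard benchmarks [4].

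We show that the additional objective can make the algorithm remove these solutions. In particular,

(i) one additional objective solves $\mathrm{PLATEAU}_1$ in expected time $O(n\log n\log\log n)$, which is optimal among all sets of additional objectives up to a factor $O(\log\log n)$;

(ii) one additional objective solves any function of at most $\varepsilon n$ of the $n$ bits in expected time $O(n\log^2n)$, which is optimal in the worst case up to a factor $O(\log n)$.

Thus every pseudo-Boolean function, once padded with a sufficiently large linear number of idle bits, is one objective away from quasi-linear time. Like the number of ones in [2], our objectives encode the location of an optimum. They show what adding objectives can achieve, and are not a method for finding unknown optima.

Sec. 2 explains the idea and Sec. 3 fixes the algorithm. Results (i) and (ii) are proved in Sec. 4 and Sec. 5, and Sec. 6 lists what remains open.

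## 2. ADDING OBJECTIVES: TRAILS AND THEIR REMOVAL

All objectives are maximized. A point *weakly dominates* another if it is at least as good in every objective, and *dominates* it if it is also better in one.

As noted in [2], additional objectives only delete pairs from the weak dominance relation. So whatever $g$ is added to $f$, a solution can be displaced only by one whose $f$-value is at least as large. When $g$ leads downhill in $f$, the solution at the front cannot remove the trail behind it. We use side branches for this purpose, in two ways.

- *Walking back.* A side branch returns to large $f$-values while keeping most of the $g$-value already gained (Sec. 4).
- *Waiting.* A solution on the trail runs a timer in its idle bits. Its $g$-value is raised once the front has almost certainly moved on (Sec. 5).

In both cases the trail is merged on geometrically growing scales, a pattern borrowed from data structures [1, 6]. The main difficulty is that a side branch must never displace the front.

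## 3. ALGORITHM

**Algorithm 1** (Global SEMO).

1. Choose $x\in\{0,1\}^n$ uniformly at random and let $P=\{x\}$.
2. Repeat:
   - Pick a uniformly random member of $P$ and obtain $x'$ by flipping each bit independently with probability $1/n$.
   - Unless a member dominates $x'$, delete all members that $x'$ weakly dominates and insert $x'$.

The *optimization time* is the number of steps until $P$ contains every Pareto-optimal objective vector. With two objectives, distinct members differ in both values. Every point ever created stays weakly dominated by some member. Throughout, $n$ is sufficiently large and $\log=\log_2$.

We work in continuous time: each member produces offspring at rate 1. This gives the same sequence of populations, and the expected number of steps up to a stopping time is $E\int|P|\,dt$. The next lemma is a family tree bound in the style of Witt [15].

**Lemma 1.** *In each search point, mark at most $D$ positions. The probability that a given member has, within time $T$, a descendant along whose ancestry at least $r$ marked bits were flipped is at most $e^{eT}(1+n/D)^{-r}$.*

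*Proof.* If no point is ever discarded, the expected number of descendants in generation $j$ is $T^j/j!$. The number $X$ of marked flips in one mutation satisfies $E[(1+n/D)^X]\le(1+1/D)^D\le e$. Apply Markov's inequality and sum over $j$. ∎

## 4. ADDING A NEARLY OPTIMAL OBJECTIVE TO THE PLATEAU

Let $SP=\{1^j0^{n-j}:1\le j<n\}$. The function $\mathrm{PLATEAU}_1$ equals $n+2$ at $1^n$, equals $n+1$ on $SP$, and counts the zeros elsewhere. We begin with the lower bound, which is the coupon collector argument of [5].

**Theorem 1.** *Suppose that all maximizers of $f$ agree in $k\ge2$ given positions. Whatever objectives are added to $f$, the expected optimization time of Global SEMO is $\Omega(n\log k)$.*

*Proof.* Some Pareto-optimal vector has maximal $f$-value. Independently, each of the $k$ positions is initially wrong and untouched by the first $\lfloor(n-1)\ln k\rfloor$ mutations with probability at least $1/(2k)$. With probability at least $1-e^{-1/2}$ this happens for some position. ∎

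We now define a *cost* for every point. The additional objective is $\mathrm{COMB}=-\text{cost}$. Let $\Lambda$ be a large constant divisible by 3, and put
$$K=20\lceil\log n\rceil,\qquad w=\lceil8\sqrt{n\ln n}\rceil,\qquad Z=\lfloor n/2\rfloor+w.$$
The *type* $(a,b)$ of a point counts its zeros among the first $\lfloor n/3\rfloor$ bits and among the remaining bits.

**Spine and box.** The *spine* consists of the types $p_d=(\lceil d/3\rceil,\lfloor2d/3\rfloor)$ for $0\le d\le Z$. Type $p_d$ has $d$ zeros. The *box* consists of all types that lie componentwise between $p_{Z-2w}$ and $p_Z$. On the spine and in the box, the cost is the least $d$ with $(a,b)\le p_d$.

**Teeth.** Let $B_i=2^{2^i}$ and $\ell_i=\lceil2^{-i}\log n\rceil$, so that $B_i^{\ell_i}\ge n$. *Stage* $i$ is the interval $(n/B_{i+1},n/B_i]$.

Let $d_0$ be the largest multiple of 3 that is at most $n/2-\Lambda w$. If $d_k$ lies in stage $i$, put
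$$\ell(k)=\ell_i,\qquad u_k=70\ell_i,\qquad d_{k+1}=d_k-\Lambda\ell_i.$$
Let $m$ be the last index with $d_m\ge\Lambda K$. For $0\le k\le m$, *tooth* $k$ consists of the types
$$p_{d_k}+(0,h),\quad 1\le h\le R_k-d_k,\qquad\text{with cost } d_k+\min\{h/2,u_k\}.$$

To define the *reach* $R_k$, number the teeth within stage $i$ as $0,1,2,\dots$. The tooth with number 0 has reach $Z$. For any other tooth $k$, write its number in base $B_i$. Its *order* $v\in\{0,\dots,\ell_i-1\}$ is the position of the least significant nonzero digit. Setting this digit to zero gives the number of an earlier tooth $j$, and we put $R_k=d_j+2u_j$.

Let $k^+$ be the first later tooth with reach at least $R_k$, if there is one. The reaches have three properties.

- **(R1)** $R_k\ge d_{k-1}+2u_{k-1}$ for $k\ge1$.
- **(R2)** If $k'>k$, then $R_{k'}\le d_k+2u_k$ or $R_{k'}\ge R_k$.
- **(R3)** If $k$ has order $v$ in stage $i$ and $k+B_i^v\le m$, then $k^+$ exists and $k^+\le k+B_i^v$.

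Property (R1) is immediate. For (R2), if $k'$ reaches back to a tooth $j<k$, then zeroing the last nonzero digit of the number of $k$ cannot lead below $j$. For (R3), either a new stage begins by index $k+B_i^v$, or that tooth reaches back at least as far as $k$.

**Remaining points.** Points of the spine, box and teeth are *valid*. They have at most $Z$ zeros, and all except $1^n$ have $a\ge1$. Points of $SP$ have $a=0$ or $b\ge2n/3$, so they are invalid. The point $1^j0^{n-j}\in SP$ has cost $2n-j$, and all other invalid points have cost $2n$.

**Theorem 2.** *The only Pareto optimum of $(\mathrm{PLATEAU}_1,\mathrm{COMB})$ is $1^n$. Global SEMO finds it in an expected number of $O(n\log n\log\log n)$ steps.*

*Proof.* The point $1^n$ is the unique maximizer of both objectives. Let $\varphi$ be the least cost in the population, and let $\tau_k$ be the first time at which $\varphi\le d_k$. Here $d_{-1}=d_0+\Lambda\ell_0$. We stop the analysis at the optimum or at the first of the following *failures*.

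- **(F1)** The initial point is outside the box; or by time $T_0=32w$ a point at distance at least $\Lambda w/4$ from it has been created; or by then the best $\mathrm{PLATEAU}_1$-value has not exceeded $Z+K$.
- **(F2)** A mutation flips more than $K$ bits; or, for some $i$, it flips more than $20\ell_i$ of the zeros counted by $a$ in a parent with $a\le n/B_i$.
- **(F3)** Time $n^{3/2}$ is reached; or a point of $SP$ with fewer than $n/4$ zeros is created before $\tau_m$.
- **(F4)** For some $k\ge0$, no point of tooth $k$ with $h>2u_k$ has been created by time $\tau_k+500K$.

For a tooth $k$ of stage $i$ we have $d_k/3+K\le n/B_i$. Without failure, it follows that

$(*)$ a mutation that ends at $a\le d_k/3$ starts at $a\le n/B_i$ and lowers $a$ by at most $20\ell(k)$.

*Step 1: Invalid members do not interfere.* Up to $T_0$, all points have $a\ge d_0/3+w$. We claim that after $T_0$, every tooth point has a valid parent, and so does every valid point created up to time $\tau_m$.

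Invalid points are pairwise comparable. So there is at most one invalid member, and it has the best $\mathrm{PLATEAU}_1$-value. After $T_0$, it either has more than $Z+K$ zeros or lies in $SP$ with $a=0$. In the first case it has no valid offspring. In the second case a valid offspring has $a\le K$, so it is a spine point with at most $3K$ zeros. The parent then has at most $4K$ zeros, which (F3) excludes before $\tau_m$.

*Step 2: The front keeps moving.* Consider the first point created on tooth $k$. Its parent is valid and has $a\le d_k/3+20\ell(k)$. The parent therefore lies on a later tooth, or on the spine with cost at most $d_k+60\ell(k)$. Hence
$$\varphi<d_k+u_k\quad\text{already holds before tooth }k\text{ is entered.}\tag{1}$$

So the cheapest member is never a tooth point with $h\ge2u_k$. If it is on a tooth, lowering $b$ by one lowers its cost by $1/2$. Otherwise, lowering the coordinate in which $p_\varphi$ and $p_{\varphi-1}$ differ gives a cheaper point of the spine or box. In both cases at least $\varphi/3$ single-bit flips are improving. From any moment on, the expected time to get from $\varphi\le d$ to $\varphi\le d'$ is thus
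$$O\Big(n\sum_{j=d'+1}^{d}1/j\Big).\tag{2}$$

*Step 3: Failures are unlikely.* The three parts of (F1) have probability $O(n^{-8})$, by Hoeffding's inequality, Lemma 1 with $D=n$, and a Poisson tail bound, respectively. For the last part, note that the best value rises at rate at least $1/8$ while it is at most $Z+K$.

A given mutation causes (F2) with probability at most $1/K!+\sum_iB_i^{-20\ell_i}=O(n^{-19})$. Since $|P|\le n+3$, there are $O(n^{5/2})$ mutations in expectation.

By (2) and repeated use of Markov's inequality, time $n^{3/2}$ is reached with probability $n^{-\omega(1)}$. Before $\tau_m$, valid members have $a>K$ and cannot create points of $SP$. An invalid member outside $SP$ has at least $Z-2w$ zeros. The second part of (F3) therefore needs $\Omega(n/K)$ moves within $SP$. Such moves occur at rate $O(1/n)$, so this also has probability $n^{-\omega(1)}$.

For (F4), fix $k$ and write $\ell=\ell(k)$. By (1), no later tooth is entered up to time $\tau_k$. The point created at $\tau_k$ is therefore of a type $p_d$. Its parent is valid and has $a\ge d_k/3$, so $(*)$ gives $d>d_k-u_k$. Consider the sequence
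$$p_d,\ p_{d+1},\ \dots,\ p_{d_k},\ p_{d_k}+(0,1),\ p_{d_k}+(0,2),\ \dots$$
Until a later tooth is entered, a type in this sequence is weakly dominated only by itself or by later types in it. So the furthest type created stays in the population. Both blocks contain at least $n/7$ ones, so the next type is created at rate at least $1/20$. At most $3u_k+1\le11K$ such moves lead to $h>2u_k$. They take longer than $500K$ with probability at most $n^{-20}$.

Suppose instead that a later tooth is entered within time $500K$. By (1), a spine point of cost less than $d_{k+1}+u_{k+1}$ appears first, and the earliest such point is created by time $\tau_m$. By Step 1, its ancestor at time $\tau_k$ is valid, and so has $a\ge d_k/3-20\ell$. By $(*)$, its ancestry flips at least $(\Lambda/3-45)\ell$ zeros of the first block in parents with $a\le n/B_i$. Lemma 1 bounds the probability of this by
$$(n+3)\,e^{500eK}\,n^{-(\Lambda/3-45)}\le n^{-20}$$
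for large $\Lambda$. In total, a failure has probability $O(n^{-8})$.

After a failure, the best $\mathrm{PLATEAU}_1$-value reaches $n+1$ in expected time $O(n\log n)$. The member in $SP$ then advances towards $1^n$ at rate at least $1/(en)$ and never moves back. This takes $O(n^3)$ steps in expectation, so failures contribute $o(1)$.

*Step 4: The trail is removed.* Let $z_k$ be the largest number of zeros of a member with cost at most $d_k+u_k$. It never decreases, and it exceeds $d_k+2u_k$ from time $\tau_k+500K$ on. The member attaining it then lies on a tooth $k'\ge k$, and $R_{k'}\ge R_k$ by (R2). Hence $z_k$ rises at rate at least $1/20$ until it reaches $R_k$. For $d_k\le y\le R_k$ we conclude:

$(**)$ In expected time $O(\log n+y-d_k)$ after $\tau_k$, all valid points with at most $y$ zeros and cost above $d_k+u_k$ become dominated for good.

*Step 5: Counting the steps.* Each cost value is held by at most one member. It suffices to add up the expected times for which the values are held.

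The invalid member contributes $O(n\log n)$ by (2). The $O(w)$ valid values above $d_0+u_0$ disappear in expected time $O(w)$, by (2) and $(**)$ with $y=R_0=Z$. They contribute $O(w^2)=O(n\log n)$.

Let $k\ge1$ lie in stage $i$. There are $O(\ell_i)$ values strictly between $d_k+u_k$ and $d_{k-1}+u_{k-1}$. They are not held before $\tau_{k-2}$, and their points have at most $d_{k-1}+2u_{k-1}$ zeros. By (R1), (2) and $(**)$, each is held for expected time $O(\ell_in/d_k+\log n)$. The stage has $O(n/\ell_i)$ teeth, and over these $\sum_k\ell_i/d_k=O(2^i)$. The total for the stage is $O(n\ell_i2^i+n\log n)=O(n\log n)$.

Next consider the value $d_k+u_k$, where $k^+$ exists. It is held only during $[\tau_{k-1},\tau_{k^+}]$ and for a further expected time $O(\log n+R_k-d_{k^+})$. Fix a stage $i$ and an order $v$.

- The teeth of this order are at least $B_i^v$ apart. By (R3), their intervals cover almost every moment at most twice. The intervals end no later than at the first tooth of the next stage, so by (2) their total expected length is $O(n2^i)$.
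- There are $O(n/(\ell_iB_i^{v+1}))$ such teeth, each with $R_k-d_{k^+}=O(\ell_iB_i^{v+1})$. These terms add up to $O(n)$.

The first tooth of the stage obeys the same two bounds, and the terms $\log n$ add up to $O(n\log n)$. Summing over the $\ell_i$ orders gives $O(n\log n)$ for the stage. There are at most $1+\log\log n$ stages.

Finally, teeth without $k^+$ belong to the last stage, and by (R3) at most one of them has any given order. Before $\tau_m$, their values are covered by the interval bound above. These values and the values below $d_m+u_m$ are $O(\log n)$ in number, and the latter are not held before $\tau_{m-1}$. By (2), the expected time after $\tau_{m-1}$ is $O(n\log\log n)$. ∎

## 5. COPING WITH ARBITRARY FUNCTIONS THAT HAVE IDLE BITS

Walking back relies on the shape of $\mathrm{PLATEAU}_1$. For an arbitrary function, there may be no quick way back to large values. Moreover, solutions on the trail may keep improving and start new fronts. Idle bits let us deal with both problems.

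**Theorem 3.** *There is a constant $\varepsilon>0$ with the following property. For every $f\colon\{0,1\}^n\to\mathbb R$ that depends on at most $\varepsilon n$ bits, there is a function $g$ such that the Pareto front of $(f,g)$ is a single vector, attained only by maximizers of $f$, and Global SEMO finds it in an expected number of $O(n\log^2n)$ steps. The bound is uniform in $f$.*

If $f$ has a unique optimum on $\lfloor\varepsilon n\rfloor$ relevant bits, Theorem 1 gives the lower bound $\Omega(n\log n)$.

We describe $g$ with fresh notation. Choose a small constant $\eta$, then a much smaller constant $\beta$, and a large constant $\Lambda$. Let $\varepsilon=\beta^2$ and $q=\lceil(40/\eta)\ln n\rceil$. The constants in $O(q)$, $O(\eta q)$, $O(\eta)$ and $O(\beta)$ are absolute.

Let $x$ be a block of $\lfloor\varepsilon n\rfloor$ bits containing all bits on which $f$ depends, and let $z$ be an optimal setting of it. With $H$ the Hamming distance, put $R=\lceil\lfloor\varepsilon n\rfloor/q\rceil$ and define the *level* $L=Rq-H(x,z)$. Three further blocks of $2\lfloor\beta n/2\rfloor$ bits serve as counters. Let $y\in\mathbb Z^3$ list their numbers of ones minus half the block length.

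**The clock.** The clock values $0\le c<C_R$ are divided into *rounds* $r=0,\dots,R-1$. Round $r$ consists of a *waiting zone* $[C_r,D_r)$ and a *working zone* $[D_r,C_{r+1})$. The working zone has length
$$F_r=\Big\lceil\frac{\Lambda nq}{(R-r-1)q+1}\Big\rceil\ge\Lambda q.$$
We set $C_0=0$, $D_0=\lceil n^{0.7}\rceil$, and $D_r=C_r+100F_r$ for $r\ge1$. The $F_r$ are nondecreasing, and $C_R=O(n\log n)$. Let $\rho(c)$ be the round of $c$, with $\rho(c)=R-1$ for $c\ge C_R$.

The clock is stored as a long path, cf. [9]. Let $S=\lfloor\beta n/20\rfloor$. Let $P_0=(0,0),P_1,\dots$ be the lattice path that runs through rows of length $S$, spaced $\lceil n^{0.8}\rceil$ apart and joined at alternating ends. It needs $O(\log n)$ rows and satisfies
$$\|P_c-P_{c'}\|_1\ge\min\{|c-c'|,n^{0.8}\}.\tag{3}$$
A point is *valid* if $y=(P_c,s)$ with $0\le c<C_R$, where either $s=0$, or $c\ge C_1$ and $0\le s\le S$. Let $\delta$ be the $\ell_1$-distance from $y$ to the valid counter values.

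**Rooms.** A valid point is a *leader* if $s=0$ and $L\ge q\rho(c)$, and a *timer* otherwise. For a timer, let $W$ be the largest power of two that is at most $2+\eta s$. Let $\hat c$ be $c$ rounded up to a multiple of $W$.

| Point | Room | Tie-break |
|---|---|---|
| Leader, waiting zone | $q\rho(c)$ | $c$ |
| Leader, working zone | $\min\{L,\ q\rho(c)+q\}$ | $c$ |
| Timer | $q\rho(\hat c)-1/2$ | $s-c$ |
| Invalid | $-1$ | $-\delta$ |

Let $g_0$ order the points lexicographically by (room, $f$-value, tie-break). Points in the same room are comparable under $(f,g_0)$, so **each room holds at most one member**. There are $O(n)$ rooms, and the highest occupied room never decreases. We analyze $g_0$ first and modify it slightly at the end.

**Lines.** Rescale time so that each member mutates at rate $1/\beta$, and cut it into *windows* of length $q$. The *line* of a member assigns to each time up to the present the latest-born point of its ancestry, itself included. That point is a member at that time. While a line is invalid, we give it the values $c,s$ of its last valid point.

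**Lemma 2.** *With probability $1-O(n^{-6})$ the following holds for some window boundary $t_1=O(n^{0.6})$. Every line has been valid before $t_1$, and until then all valid members are leaders with $c=O(n^{0.6})$. In each window between $t_1$ and $n^2$, as long as $c<C_R-1$, every line satisfies:*

(a) *The total variation of $(c,s)$ is at most $5q$.*

(b) *If the line passes the whole window without being a leader, then $c$ grows by at most $O(\eta q)$, and $s$ grows by at least $q/5$ or ends above $S/2$.*

(c) *If the line is a leader at or after the end of the window, then it is a leader for time at least $0.99q$ within the window, and $c$ grows by at least $q/5$.*

*Proof.* Ignore all bits outside $x$ and the counters. Call a mutation *regular* if it flips exactly one counter bit and nothing else. Call any other nonempty mutation *irregular*. Regular mutations have total rate at most 3. If $\|y\|_\infty\le\beta n/10$, each of the six unit steps of $y$ has rate at least $1/3$. Irregular mutations have rate $\lambda=O(\beta)$, and their number $X$ of flips satisfies $\beta^{-1}E[e^X;\text{irregular}]=O(\beta)$.

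A regular offspring has its parent's $f$-value. It replaces the parent if $g_0$ does not decrease, and is rejected otherwise, whatever the other members are. The following *guided* steps are always accepted: raising $c$ for a leader, raising $s$ for a timer with $s<S$, and lowering $\delta$ for an invalid point.

Fix a window and a member at its start. Let every irregular mutation split a line into two, following the parent and the offspring, and let no line die. This branching process contains all true lines and extends them to the end of the window. The expected number of its lines with a given property is $e^{\lambda q}$ times the probability of that property for a single line that always follows the irregular offspring. This is the many-to-one identity, cf. [8]; it follows by integrating over the times of the irregular mutations that a line follows.

For a fixed set $A$ of points, let $t_A$ be the time the single line spends in $A$. Each of the following statements fails with probability at most $e^{-\eta q/2}$.

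- Irregular mutations flip at most $\eta q$ bits in total.
- At most $4t_A+\eta q$ regular mutations occur in $A$.
- At least $t_A/4-\eta q$ guided steps occur in $A$, provided they have rate at least $1/3$ there.

The first follows from the moment bound on $X$. The others follow from the exponential supermartingales of counting processes with parameters $\pm1/2$. We use them for a constant number of sets $A$. As $\lambda\le\eta/4$, a union bound shows that they hold for all lines in all windows before time $n^2$, with probability $1-O(n^{-6})$. We also assume $\|y\|_1\le n^{0.6}$ initially, which fails with probability $n^{-\omega(1)}$. The rest is deterministic.

Regular steps never raise $\delta$. In a window spent entirely at invalid points, $\delta$ falls by at least $q/5$. Every other window ends with $\delta\le\eta q$. So lines stay in the range $\|y\|_\infty\le\beta n/10$, and after time $O(n^{0.6})$ every window starts with $\delta\le\eta q$. Choose $t_1$ one window later. Until then $\|y\|_1=O(n^{0.6})$, and (3) gives the claims about $t_1$.

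From then on, a line is invalid for time at most $12\eta q$ per window, since its guided steps there number at most $2\eta q$. Call irregular flips and steps taken from invalid points *disturbances*. There are $O(\eta q)$ per window, and by (3) they change $(c,s)$ by $O(\eta q)$ in total. This proves (a).

The table gives three facts about accepted regular steps between valid points.

1. A leader never lowers $c$.
2. A timer raises $c$ only if this raises its room, and hence only if $c$ is even.
3. A timer lowers $s$ only if it thereby becomes a leader.

If a regular step turns a leader into a timer, the leader was at the last clock value of a round and had not reached the level required for the next. The new room then exceeds $L$. A leader's room is at most $L$, so the line cannot become a leader again without an irregular mutation. With fact 3, the total decrease of $s$ in a window is therefore $O(\eta q)$. By fact 2, a timer needs a disturbance to move $c$ upwards past any odd value. Together with the bound on guided steps, this proves (b).

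For (c), suppose the line is a timer for time at least $q/1000$ in the window. It then ends the window with $s\ge q/5000$, so it is not a leader in the next window. By (b) and induction it is never a leader again, a contradiction. So it is a leader for time at least $0.99q$. Its clock gains at least $0.99q/4-\eta q$ and loses at most $0.004q+O(\eta q)$. ∎

*Proof of Theorem 3.* Assume the conclusion of Lemma 2. Its conditions $t\le n^2$ and $c<C_R-1$ will be seen to hold until $z$ is found. For $t_1\le t'\le t$, every line satisfies
$$|c(t)-c(t')|+|s(t)-s(t')|\le5(t-t')+O(q).\tag{4}$$
If it is a leader at time $t$ or later, then
$$c(t)\ge c(t')+(t-t')/5-O(q).\tag{5}$$
If it is not a leader during $(t',t]$, then
$$c(t)\le c(t')+O(\eta)(t-t')+O(q),\qquad s(t)\ge\min\{(t-t')/5,\,S/2\}-O(q).\tag{6}$$

Let $\sigma_r$ be the first time at which some member is a leader with $c\ge D_r$. By (a) and (c), leaders have $c\le D_r+O(q)$ up to that time. Put $\Delta_r=D_{r+1}-D_r=F_r+100F_{r+1}$.

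*Step 1: The rounds are completed on time.* We prove the following by induction on $r$, up to a failure probability of $e^{-q}$ per round.

- **(I)** $\sigma_0=O(n^{0.7})$, and $\Delta_{r-1}/6\le\sigma_r-\sigma_{r-1}\le6\Delta_{r-1}$ for $r\ge1$.
- **(II)** A line that is a leader at time $\sigma_r$ or later has $c(\sigma_r)=D_r\pm O(q)$.
- **(III)** Up to time $\sigma_r+F_r/10$, all lines have $c+\eta s<C_{r+1}-2$. In particular, all timers are in rooms below $rq$.
- **(IV)** By time $\sigma_r+F_r/10$, the highest room is $(r+1)q$.

A line that becomes a timer was previously a leader with $c\ge C_1-O(q)\ge D_0$. So there are no timers up to $\sigma_0$, and (4) and (5) give $\sigma_0=\Theta(n^{0.7})$.

Now let $r\ge1$ and $t\le\min\{\sigma_r,\sigma_{r-1}+6\Delta_{r-1}\}$. We claim that every line has
$$c(t)+\eta s(t)\le D_r+F_r/4.\tag{7}$$
This is clear if its last valid point is a leader, which also covers $r=0$ and $t\le\sigma_0$. Otherwise the line last ceased to be a leader at some time $t'\in[\sigma_i,\sigma_{i+1}]$ with $i<r$. Then $c(t')\le D_{i+1}+O(q)$ and $t-t'\le6(D_r-D_i)$. By (4) and (6),
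$$c(t)+\eta s(t)\le D_{i+1}+O(\eta)(D_r-D_i)+O(q)\le D_r+O(\eta)\Delta_i+O(q).$$
Since $\Delta_i\le101F_r$ and $F_r\ge\Lambda q$, this gives (7).

Suppose that $\sigma_r>\sigma_{r-1}+6\Delta_{r-1}$. At the latter time, the highest room is at least $rq$ by (IV) for $r-1$. By (7), its occupant is a leader. By (II) for $r-1$ and (5), this leader has $c\ge D_r$, a contradiction. The lower bound in (I) follows from (II) for $r-1$ and (4). Statement (III) follows from (7) and (4).

For (II), take a window inside $[\sigma_r-2q,\sigma_r]$ and a line that is a leader at time $\sigma_r$ or later. If $r\ge1$, then throughout the window (I) and (5) give
$$c\ge D_{r-1}+\Delta_{r-1}/30-O(q)\ge C_r.$$
For $r=0$, the bound $c\ge C_0$ is trivial. So whenever the line is a leader in this window, it is in the waiting zone of round $r$, and hence in room $rq$. The same holds for the line that defines $\sigma_r$. By (c), both lines are in room $rq$ at some common moment. A room holds only one member, so the two lines coincide at that moment. Now (4) gives (II).

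For (IV), consider the interval $[\sigma_r+F_r/20,\sigma_r+F_r/10]$. By (II), (III) and (5), the highest member is then a leader in the working zone of round $r$. While its room is below $(r+1)q$, correcting one bit of $x$ raises the room. This happens at rate at least $((R-r-1)q+1)/(en)$. So (IV) fails with at most the probability that a Poisson variable of mean $\Lambda q/(20e)$ is below $q$. For large $\Lambda$ this is at most $e^{-q}$.

By (I), and (IV) for $r=R-1$, a point with $x=z$ is found within time $O(n\log n)$.

*Step 2: The population has size $O(\log n)$.* Before $\sigma_0$, at most two rooms are occupied. Later, let $t$ be a time before $z$ is found, and let $r$ be maximal with $\sigma_r\le t$. By (II) and (5), leaders occupy only the $q+1$ integer rooms from $rq$ to $(r+1)q$. By (III), timers with $\rho(\hat c)\ge r-1$ occupy at most three rooms.

Consider any other timer. It has $c\le\hat c<C_{r-1}$. Let $t'$ be the time at which its line last ceased to be a leader, and let $i$ be maximal such that the line was a leader at time $\sigma_i$ or later. Then $c(t')\ge D_i-O(q)$. If $i\le r-2$, the monotonicity of the $\Delta_j$ and (I) give
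$$D_{r-1}-D_i\le D_r-D_{i+1}\le6(t-t').$$
The resulting bound is trivial for larger $i$. With (4) we obtain
$$100\Lambda q\le D_{r-1}-c\le11(t-t')+O(q).$$
Now (6) yields $W=\Omega(\min\{D_{r-1}-c,\ n\})$.

Recall that $\hat c$ is a multiple of $W$ between $c$ and $D_{r-1}$. If $W=\Omega(D_{r-1}-c)$, there are $O(1)$ choices of $\hat c$ for each of the $O(\log n)$ values of $W$. If $W=\Omega(n)$, there are $O(C_R/n)=O(\log n)$ choices in total. So $O(\log n)$ rooms are occupied.

Combining both steps with a Poisson tail bound, the run on $(f,g_0)$ finds $z$ within $N=O(n\log^2n)$ steps with probability $1-O(n^{-6})$.

*Step 3: From high probability to expectation.* Reserve three unused blocks, each of a length $2^j-1$ between $n/10$ and $n/4$. Call a point an *exit* if all three blocks are words of the Hamming code. Exits have density $O(n^{-3})$, and every point is within distance 3 of one. Choose $M>\max g_0$. Let $g=M+L$ on exits and on points with $x=z$, and let $g=g_0$ elsewhere. The only Pareto-optimal vector is $(\max f,\,M+Rq)$.

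Under $g$, the population always has size $O(n)$. From any population, an exit is created within $O(n^3)$ expected steps. After that, single-bit improvements of the member with the largest $g$-value reach $z$ within $O(n^2\log n)$ expected steps.

The runs with $g$ and $g_0$ agree until an exit or a point with $x=z$ is created. Neither $f$ nor $g_0$ reads the reserved blocks, so in the run with $g_0$ they are uniformly distributed in each created point. An exit therefore appears within $N$ steps with probability $O(N/n^3)$. The expected optimization time is at most
$$N+O(N/n^3)\cdot O(n^2\log n)+O(n^{-6})\cdot O(n^3)=O(n\log^2n).\qquad∎$$

## 6. CONCLUSIONS

An objective that leads against the original one creates incomparable solutions, but these need not stay in the population. For $\mathrm{PLATEAU}_1$, removing them improves the $O(n^2\log n)$ bound of [2] by a factor of order $n/\log\log n$. No number of further objectives can gain more than another factor $O(\log\log n)$. For functions that depend on a small enough constant fraction of their bits, one objective always gives quasi-linear time. Our constants are large, and the objectives are built from a known optimum.

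Two questions remain open. The first is whether the factor $\log\log n$ can be removed. The second is whether Theorem 3 holds without idle bits, or whether some function keeps Global SEMO polynomially slower than $n\log n$ whatever objectives are added.
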